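\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\textbf{MARINA Is Optimal: The Bit Complexity of Distributed Cocoercive Variational Inequalities without Local Steps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inequalities give a common language for minimization, saddle point problems and games. When their data are spread over $n$ devices, the standard way to save communication is to compress the messages. For $\ell$-cocoercive, $\mu$-strongly monotone problems in $\R^d$, both MARINA and DIANA send $O(d(n+\ell/\mu)\log(1/\eps))$ numbers in total. We prove that this cost is optimal. Every method that evaluates the operators at points known to the server must send $\Omega(d(n+\ell/\mu)\log(1/\eps))$ bits, provided that the number of points is at most a constant times $d/\log(2\ell/\mu)$. A quantized MARINA attains the bound up to an absolute constant. The lower bound allows exact evaluations and arbitrary randomized, interactive encoders with unlimited memory, and it makes no linear span assumption. It follows from a trade-off that also covers local training: each of $\Omega((\ell/\mu)\log(1/\eps))$ sequential steps costs a local step, an uncompressed round, or $\Omega(d)$ bits. The trade-off holds already for quadratic saddle point problems. For quadratic minimization it holds with $\sqrt{\ell/\mu}$ in place of $\ell/\mu$.
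\end{abstract}

\section{Introduction}

Many equilibrium problems can be written as a variational inequality (VI). In the absence of constraints, the task for an operator $F:\R^d\to\R^d$ is to
\begin{equation}\label{eq:vi}
\text{find } z^*\in\R^d \text{ with } F(z^*)=0 .
\end{equation}
Two special cases will matter to us.

\begin{example}[Minimization]\label{ex:min}
If $F=\nabla f$ for a convex function $f$, then the solutions of \eqref{eq:vi} are the minimizers of $f$.
\end{example}

\begin{example}[Saddle point problem]\label{ex:saddle}
If $z=(x,y)$ and $F=(\nabla_x\varphi,-\nabla_y\varphi)$ for a convex--concave function $\varphi$, then the solutions of \eqref{eq:vi} are the saddle points of $\varphi$.
\end{example}

In distributed and federated learning, the operator is an average
\begin{equation}\label{eq:sum}
F(z)=\frac1n\sum_{i=1}^nF_i(z),
\end{equation}
where only device $i$ can evaluate $F_i$. A server announces the current point, the devices evaluate their operators there, and each returns a compressed message. Most methods with compression have this form. They differ in what is compressed, in what the devices remember, and in how the server chooses the next point.

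Medyakov, Molodtsov and Beznosikov \cite{MMB} analysed one such method, MARINA, when each $F_i$ is $\ell$-cocoercive and $F$ is $\mu$-strongly monotone. Write $\kappa=\ell/\mu$. With the best level of compression, each device sends the equivalent of
\begin{equation}\label{eq:marina}
O\Big(\Big(1+\frac{\kappa}{n}\Big)\log\frac1\eps\Big)
\end{equation}
full vectors. MARINA improves on the older method DIANA in nonconvex minimization, but here, as they observe, the two bounds coincide. One would like to know whether a better estimator or compressor can break the tie.

Counting iterations does not answer this question, because a message may be much shorter than a vector. Moreover, a device remembers the exact values of all its evaluations, so it could send a short summary of many of them. We show that no such scheme improves on \eqref{eq:marina}, unless the number of iterations is nearly as large as the dimension.

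\section{Literature review}

\subsection{Methods with compression}

QSGD \cite{QSGD} quantizes gradients by random rounding. DIANA \cite{DIANA} compresses the difference between a gradient and a stored vector, which gives linear convergence. ADIANA \cite{ADIANA} adds momentum, and EF21 \cite{EF21} handles biased compressors. MARINA \cite{MARINA} compresses differences of consecutive gradients, following the SARAH estimator \cite{SARAH}. All these methods evaluate gradients at points known to the server.

The published lower bounds are of several kinds. He, Huang and Yuan \cite{HHY} show that ADIANA is nearly optimal for convex minimization among linear-span methods with unbiased compressors. The bit lower bounds of Tsitsiklis and Luo \cite{TL} and of Korhonen and Alistarh \cite{KA} have no polynomial dependence on $\kappa$. Those of Vempala, Wang and Woodruff \cite{VWW} for linear systems do not control the conditioning. Acharya, Canonne, Mayekar and Tyagi \cite{ACMT} treat noisy gradients, each of which passes separately through a constrained channel.

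The closest setting is that of Lin, Kostina and Hassibi \cite{LKH}, where a worker has exact gradients and may use memory. Their lower bound on the contraction factor is the larger of the unquantized factor and a covering bound. It therefore does not multiply the dimension by the condition number. Their methods evaluate the gradient at an unquantized iterate that the server does not know. In our terminology, each such evaluation is a local step.

\subsection{Methods for solving variational inequalities}

Compression for Lipschitz monotone operators was studied in \cite{MASHA}. In the cocoercive case, \eqref{eq:marina} was obtained for DIANA in \cite{BGBL} and for MARINA in \cite{MMB}, the latter building on the analysis of SARAH in \cite{BG}. Local steps can reduce the cost when $\kappa$ is large. If every $F_i$ is also strongly monotone, the method of Zhang, Choudhury, Stich and Loizou \cite{ZCSL} uses $O(\kappa\log(1/\eps))$ local steps and only $O(\sqrt\kappa\log(1/\eps))$ communication rounds.

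The number of evaluations is well understood. Park and Ryu \cite{PR} found the exact deterministic rate for contractive fixed point problems. For randomized algorithms, Derezi\'nski, Epperly and Meyer \cite{DEM} proved optimal lower bounds on the number of products with a matrix and its transpose needed to solve a linear system. Shamir \cite{Shamir} gave a simple proof of such a bound in a dimension quadratic in the number of products. These results do not count bits.

Our proof borrows the idea of following a Schur complement of a random matrix from Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}, who used it for Wishart matrices. We also use the sequential sampling of a random orthogonal matrix, as in \cite{Lu}. The contraction $T$ in Section~\ref{sec:linear} is a version of the characteristic function of Sz.-Nagy and Foias \cite{NF}.

\section{Main results}

\begin{itemize}
\item \textbf{Tight bit complexity.} Without local steps, and with at most $cd/\log(2\kappa)$ evaluation points, the optimal total communication is $\Theta(d(n+\kappa)\log(1/\eps))$ bits (Corollary~\ref{cor:tight}). No logarithmic factor is lost between the two bounds.
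\item \textbf{Trade-off with local steps.} A method that sends $B$ bits and uses $Q$ local steps or uncompressed rounds satisfies $Q+B/d=\Omega(\kappa\log(1/\eps))$ (Theorem~\ref{th:main}). This is our main theorem. It holds even when all devices have the same quadratic saddle point problem.
\item \textbf{Minimization.} For strongly convex quadratics, the same proof gives $Q+B/d=\Omega(\sqrt\kappa\log(1/\eps))$.
\item \textbf{Sharp dimension.} For $\eps\le1/\kappa$, the trade-off allows up to $cd$ evaluation points. It fails with $d+1$ points (Remark~\ref{rem:dim}).
\end{itemize}

\section{Setup}

We study \eqref{eq:vi} with $F$ of the form \eqref{eq:sum}. Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{assumption}[Cocoercivity]\label{as:coco}
For all $i$ and all $z,z'$,
$\|F_i(z)-F_i(z')\|^2\le\ell\la F_i(z)-F_i(z'),z-z'\ra$.
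\end{assumption}

\begin{assumption}[Strong monotonicity]\label{as:mon}
For all $z,z'$,
$\la F(z)-F(z'),z-z'\ra\ge\mu\|z-z'\|^2$.
\end{assumption}

To count bits, we must also fix the scale of the data at the starting point $0$.

\begin{assumption}[Normalization]\label{as:norm}
$\|F(0)\|\le1$ and $\frac1n\sum_i\|F_i(0)\|^2\le n$.
\end{assumption}

We make no assumption on the compressors. The class of methods is as follows.

\begin{definition}\label{def:method}
The server and the devices share a random seed that is independent of the operators. The server repeatedly chooses one of the moves below, as a measurable function of the seed and of everything it has received.
\begin{enumerate}
\item \emph{Evaluation.} The server names a point $z$, and each device $i$ learns $z$ and $F_i(z)$ exactly.
\item \emph{Bit.} The server names a device, which sends one bit. The bit may be any measurable function of the seed, of that device's past evaluations, and of everything the server has received.
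\item \emph{Free exchange.} All devices send the server everything they know, exactly.
\item \emph{Stop.} The server outputs a point $\hat z$.
\end{enumerate}
An \emph{$(N,B,Q)$-method} uses at most $N$ evaluations, $B$ bits and $Q$ free exchanges in every run. It has \emph{accuracy $\eps$} on a class of problems if $\|F(\hat z)\|\le\eps$ with probability at least $1/2$ for each problem in the class.
\end{definition}

An uncompressed round is a free exchange. A \emph{local step}, in which each device evaluates its operator at a point of its own choice, can be simulated by one free exchange and at most $n$ evaluations. Methods with finite messages and no local steps have $Q=0$. Private randomness can be included in the seed, and the server's own messages are not charged.

\section{Method and convergence analysis}

The bound \eqref{eq:marina} counts real numbers. In this section we check that it also holds in bits. The argument is that of \cite{MMB}, with rounding errors added.

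For $q\in(0,1]$ and $h>0$, define $\mathcal C_{q,h}(u)$ as follows. Keep each coordinate with probability $q$, using the shared seed, and set the others to zero. Round each kept coordinate without bias to a neighbouring multiple $kh/\sqrt d$, as in \cite{QSGD}, and divide it by $q$. The integer $k$ is sent in unary, using $|k|+2$ bits. Then $\E\,\mathcal C_{q,h}(u)=u$ and
\begin{equation}\label{eq:comp}
\E\|\mathcal C_{q,h}(u)-u\|^2\le\Big(\frac1q-1\Big)\|u\|^2+\frac{h^2}{4q},
\qquad
\E[\text{bits}]\le qd\Big(2+\frac{\|u\|}{h}\Big).
\end{equation}
The second bound uses $\|u\|_1\le\sqrt d\,\|u\|$. Different calls use independent randomness.

\begin{algorithm}[ht]
\caption{Quantized MARINA}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\gamma=1/(66\ell)$, $K=\lceil330\kappa\rceil$, $S=\lceil\log_2(2/\eps)\rceil$.
\STATE \textbf{Initialization:} $\tilde z^0=0$ and $w_1=\dots=w_n=0$.
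\FOR{$s=1,\dots,S$}
\STATE $\Delta=2^{1-s}$, \ $H=\sqrt n\,\Delta/4$, \ $h=\Delta/(4\sqrt K)$, \ $z^0=\tilde z^{s-1}$
\STATE Device $i$ sends $\mathcal C_{1,H}(F_i(z^0)-w_i)$, and both sides add this vector to $w_i$
\STATE $g^0=\frac1n\sum_iw_i$
\FOR{$k=1,\dots,K$}
\STATE $z^k=z^{k-1}-\gamma g^{k-1}$
\STATE Device $i$ sends $\mathcal C_{1/n,h}(u_i^k)$, where $u_i^k=F_i(z^k)-F_i(z^{k-1})$
\STATE $g^k=g^{k-1}+\frac1n\sum_i\mathcal C_{1/n,h}(u_i^k)$
\ENDFOR
\STATE $\tilde z^s=z^K$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Assumptions \ref{as:coco}--\ref{as:norm} hold throughout this section. Within an epoch, put $\sigma_k^2=\frac1n\sum_i\E\|u_i^k\|^2$.

\begin{lemma}\label{lem:epoch}
If $\E\|F(z^0)\|^2\le\Delta^2$, then $\sum_k\sigma_k^2\le\Delta^2/60$ and $\E\|F(z^K)\|^2\le\Delta^2/4$.
\end{lemma}

\begin{proof}
The error $g^k-F(z^k)$ is a martingale. By \eqref{eq:comp}, its initial value has conditional mean zero and second moment at most $H^2/(4n)=\Delta^2/64$. Its $k$th increment has second moment at most $\sigma_k^2+h^2/4$. In particular, $\E\|g^0\|^2\le\frac{65}{64}\Delta^2$.

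Let $u^k=\frac1n\sum_iu_i^k$. Using Assumptions \ref{as:coco} and \ref{as:mon} once each gives
\[
2\la g^{k-1},u^k\ra\le-\frac1{\gamma\ell n}\sum_i\|u_i^k\|^2-\gamma\mu\|g^{k-1}\|^2 .
\]
Since $\E\|u^k\|^2\le\sigma_k^2$, we obtain
\[
\E\|g^k\|^2\le(1-\gamma\mu)\,\E\|g^{k-1}\|^2-64\sigma_k^2+\frac{\Delta^2}{64K}.
\]
Summing over $k$ proves the first claim. Unrolling gives $\E\|g^K\|^2\le(\frac{65}{64}e^{-5}+\frac1{64})\Delta^2\le\Delta^2/40$. Also $\E\|g^K-F(z^K)\|^2\le(\frac2{64}+\frac1{60})\Delta^2\le\Delta^2/20$. Hence $\E\|F(z^K)\|^2\le2(\frac1{40}+\frac1{20})\Delta^2\le\Delta^2/4$.
\end{proof}

By induction, the hypothesis of Lemma~\ref{lem:epoch} holds in every epoch. We next count the bits.

\begin{lemma}\label{lem:bits}
Each epoch uses at most $d(6n+4K)$ bits in expectation.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:epoch} and Cauchy--Schwarz, $\sum_k\sigma_k\le\Delta\sqrt{K/60}$. Thus the inner loop costs at most $d\sum_k(2+\sigma_k/h)\le3dK$ bits.

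The first messages of the epoch cost at most $nd(2+R/H)$ bits, where $R^2=\frac1n\sum_i\E\|F_i(z^0)-w_i\|^2$ before $w_i$ is updated. In the first epoch, $R\le\sqrt n=4H$. In a later epoch, $F_i(z^0)-w_i$ consists of the previous epoch's rounding error in $w_i$ and its increments $u_i^k$. Therefore $R\le H+2\Delta\sqrt{K/60}\le H(1+2\sqrt{K/n})$. In both cases the cost is at most $d(6n+K)$.
\end{proof}

\begin{theorem}\label{th:upper}
For $0<\eps\le1/2$, there is an $(N,B,0)$-method with accuracy $\eps$ under Assumptions \ref{as:coco}--\ref{as:norm}, where
\[
N=O(\kappa\log(1/\eps)),\qquad B=O(d(n+\kappa)\log(1/\eps)).
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} and output $\tilde z^S$, but abort if more than $4Sd(6n+4K)$ bits are needed. Lemma~\ref{lem:epoch} gives $\E\|F(\tilde z^S)\|^2\le\eps^2/4$ for the full run. By Markov's inequality, a residual above $\eps$ and an abort each have probability at most $1/4$.
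\end{proof}

\section{Lower bound analysis}

The solution can be described in $O(d\log(\kappa/\eps))$ bits, so counting the possible outputs cannot give a factor $\kappa$. We instead cut a run into stages of about $d/100$ bits. Within a stage, the server has too few choices to aim its points at the new random vectors that the devices see. We will show that a suitable residual then decreases by only a factor $1-O(1/\kappa)$ per stage, apart from fluctuations whose total effect over the run is bounded.

\subsection{A random linear system}\label{sec:linear}

Let $U$ be a uniformly random orthogonal $d\times d$ matrix, let $b$ be a fixed unit vector, and let $0<\rho<1$. Consider the system
\[
Mz=b,\qquad M=I-\rho U .
\]
A \emph{forward query} at a vector $x$ returns $Ux$, and a \emph{backward query} returns $U^\top x$. Put $L=\lceil d/100\rceil$.

\begin{definition}\label{def:staged}
A \emph{staged procedure} makes at most $N$ queries, divided into consecutive stages. Each query, and whether it opens a new stage, is determined by the earlier replies. When a stage opens, the earlier replies also determine a list of at most $2^L$ sets, each containing at most $N$ vectors. One of these sets must contain all the query vectors of that stage.
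\end{definition}

At any time, the replies determine $U$ on some subspace $V$. Since $\la Mw,w\ra>0$ for $w\ne0$, we have $\R^d=V^\perp\oplus MV$. Let $\Gamma$ be the projection onto $V^\perp$ along $MV$, and define
\[
r=\Gamma b,\qquad
T=\rho\,\Gamma|_{(UV)^\perp}:(UV)^\perp\to V^\perp,\qquad
D=I-TT^\top\ \text{ on }V^\perp .
\]
These objects depend only on $V$ and $U|_V$. The vector $r$ is the Galerkin residual of the system on $V$. The operator $D$ measures how much $T$ shortens vectors. The next lemma is deterministic.

\begin{lemma}\label{lem:algebra}
The following statements hold for every subspace $V$.
\begin{enumerate}
\item[(a)] $\|b-Mz\|^2\ge(1-\rho^2)\|r\|^2$ for all $z\in V$.
\item[(b)] $\|T\|\le\rho$. In particular, $D$ is positive definite.
\item[(c)] Let $p\in V^\perp$ be a unit vector, and mark with $+$ the objects for $V^+=V+\R p$. Put
\[
v=TUp,\qquad a=\la p,v\ra,\qquad\delta=1-\|v\|^2,\qquad\beta=\frac{\la r,p\ra}{1-a}.
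\]
Then $|a|<1$, $0\le\delta\le1$, and
\begin{align}
r^+&=r-\beta(p-v),\label{eq:r}\\
\|r^+\|^2&=\|r\|^2+\frac{2\la r,p\ra\la r,v\ra}{1-a}-\frac{\delta\la r,p\ra^2}{(1-a)^2},\label{eq:rnorm}\\
\tr D^+&\le\tr D+\frac{2\la Dp,v\ra}{1-a}.\label{eq:trace}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $b-Mz=r-Mw$ for some $w\in V$. Since $r\perp w$,
\[
\|r-w+\rho Uw\|\ge\sqrt{\|r\|^2+\|w\|^2}-\rho\|w\|\ge\sqrt{1-\rho^2}\,\|r\|.
\]
The last step is the Cauchy--Schwarz inequality in $\R^2$.

(b) For $u\in(UV)^\perp$, write $\Gamma u=u-Mw$ with $w\in V$. Then $\Gamma u+w=u+\rho Uw$, and each side is a sum of two orthogonal vectors. Hence $\|\Gamma u\|^2+\|w\|^2=\|u\|^2+\rho^2\|w\|^2$, so $\|\Gamma u\|\le\|u\|$.

(c) The bounds on $a$ and $\delta$ follow from (b). Define $E:V^\perp\to(V^+)^\perp$ by
\[
Ex=x-\frac{\la x,p\ra}{1-a}(p-v).
\]
This map is the identity on $(V^+)^\perp$, and it sends $p-v=\Gamma Mp$ to zero. Therefore $\Gamma^+=E\Gamma$, which proves \eqref{eq:r}. Expanding the square and using $\|p-v\|^2=2(1-a)-\delta$ gives
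\begin{equation}\label{eq:E}
\|Ex\|^2=\|x\|^2+\frac{2\la x,p\ra\la x,v\ra}{1-a}-\frac{\delta\la x,p\ra^2}{(1-a)^2}.
\end{equation}
Taking $x=r$ proves \eqref{eq:rnorm}.

The map $T^+$ is the restriction of $ET$ to the vectors orthogonal to $Up$. Thus $T^+T^{+\top}=E(TT^\top-vv^\top)E^\top$. The identity on $(V^+)^\perp$ equals $E(I-pp^\top)E^\top$. Since $Ep=Ev$, subtraction gives $D^+=EDE^\top$. To obtain \eqref{eq:trace}, write $D=\sum_jx_jx_j^\top$, apply \eqref{eq:E} to each $x_j$, and drop the last term.
\end{proof}

We now follow a staged procedure, starting from $V_0=\{0\}$, $r_0=b$ and $D_0=(1-\rho^2)I$. By invariance of the uniform measure, $U|_{V^\perp}$ is, given the replies so far, a uniformly random isometry onto $(UV)^\perp$. Hence step $t$, with query vector $x_t$, has one of three forms.
\begin{itemize}
\item \emph{Idle step.} The reply is already known, or the procedure has stopped. Nothing changes.
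\item \emph{Forward step.} The vector $p_t$ is the normalized projection of $x_t$ onto $V_{t-1}^\perp$. It is known before the reply. The new information is $\theta_t=Up_t$, which is uniform on the unit sphere of $(UV_{t-1})^\perp$. Here $v_t=T_{t-1}\theta_t$.
\item \emph{Backward step.} The vector $Up_t$ is the normalized projection of $x_t$ onto $(UV_{t-1})^\perp$, so $v_t=T_{t-1}Up_t$ is known before the reply. The new information is $\theta_t=p_t$, which is uniform on the unit sphere of $V_{t-1}^\perp$.
\end{itemize}
In the last two cases $V_t=V_{t-1}+\R p_t$, and Lemma~\ref{lem:algebra}(c) defines $a_t$, $\delta_t$ and $\beta_t$.

We may generate the replies from independent standard Gaussian vectors $G_1,G_1',\dots,G_N,G_N'$. At a backward step, let $\theta_t$ be the normalized projection of $G_t$ onto $V_{t-1}^\perp$. At a forward step, let it be the normalized projection of $G_t'$ onto $(UV_{t-1})^\perp$. This gives the correct joint law of the replies, and by induction
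\begin{equation}\label{eq:span}
V_t\subseteq\operatorname{span}(x_1,\dots,x_t,G_1,\dots,G_N).
\end{equation}
Write $\E_{t-1}$ for expectation given all $G_j,G_j'$ with $j<t$. Put
\[
\bar\delta_t=\frac{\tr D_{t-1}}{\dim V_{t-1}^\perp},\qquad
\phi_t=\frac{\la r_{t-1},p_t\ra^2}{\|r_{t-1}\|^2},\qquad
\nu_t=\begin{cases}\bar\delta_t\phi_t&\text{at a forward step},\\0&\text{otherwise},\end{cases}
\]
with $\phi_t=0$ if $r_{t-1}=0$. The number $\nu_t$ is known before reply $t$. The next lemma shows that these numbers account for the whole decrease of $\|r_t\|^2$, up to a factor of two.

\begin{lemma}\label{lem:noise}
Let $d\ge40$, $N\le d/2$ and $1-\rho^2\le1/8$. With probability at least $1-CN/d$, all the following hold.
\begin{enumerate}
\item[(a)] $\bar\delta_t\le4(1-\rho^2)$ for every $t$.
\item[(b)] No $r_t$ is zero, and for all $0\le\tau\le t\le N$,
\[
\frac12\prod_{j=\tau+1}^t(1-\nu_j)\le\frac{\|r_t\|^2}{\|r_\tau\|^2}\le2 .
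\]
\item[(c)] For every stage $\{\tau+1,\dots,\tau'\}$, the sum of $\beta_tv_t$ over its backward steps has norm at most $\|r_\tau\|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an adapted sequence of scalars or vectors $\xi_t$ \emph{small} if
\[
\|\E_{t-1}\xi_t\|\le\eta,\qquad\E_{t-1}\|\xi_t\|^2\le\eta,\qquad\text{with }\eta=C/d .
\]
For such a sequence, with probability at least $1-260N\eta$,
\begin{equation}\label{eq:small}
\Big\|\sum_{j=\tau+1}^t\xi_j\Big\|\le\frac14\ \text{ for all }\tau\le t\le N,
\qquad\sum_{j=1}^N\|\xi_j\|^2\le\frac14 .
\end{equation}
Indeed, we may assume $N\eta\le1/8$, so the conditional means contribute at most $1/8$. By Doob's inequality, the martingale part ever exceeds $1/16$ in norm with probability at most $256N\eta$. By Markov's inequality, the second bound fails with probability at most $4N\eta$. For scalars, \eqref{eq:small} and the inequality $x-x^2\le\ln(1+x)\le x$ on $[-1/2,1/2]$ imply
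\begin{equation}\label{eq:prod}
\frac12\le\prod_{j=\tau+1}^t(1+\xi_j)\le2 .
\end{equation}

Consider a step that is not idle, and drop its index. The vector $\theta$ is uniform on the unit sphere of a space of dimension $m\ge d/2\ge20$. At both kinds of step, $a$ is a linear form in $\theta$ of norm at most one. Let $\psi$ be any linear form in $\theta$ of norm at most two whose coefficients are known before the reply. The eighth moments of $a$ and $\psi$ are $O(d^{-4})$. A coordinate of $\theta$ has density at most $C\sqrt m(1-x^2)^{(m-3)/2}$, so $\E_{t-1}(1-a)^{-8}\le C$. By Cauchy--Schwarz,
\begin{equation}\label{eq:rem}
\E_{t-1}\Big[\Big(\frac{\psi^2+a^2}{(1-a)^2}\Big)^2\Big]\le\frac C{d^2}.
\end{equation}
We have $\psi/(1-a)=\psi+\psi a/(1-a)$. The first term has mean zero and second moment $O(1/d)$. The second term is bounded in absolute value by $(\psi^2+a^2)/(1-a)^2$. Thus any sequence of the form $\psi/(1-a)$ is small.

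We apply these facts to three sequences, each set to zero at idle steps.

(a) Take $\xi=\psi/(1-a)$ with $\psi=2\la Dp,v\ra/\tr D$. At both kinds of step, $\psi$ is a linear form of norm at most two. By \eqref{eq:trace} and \eqref{eq:prod}, $\tr D_t\le2\tr D_0=2d(1-\rho^2)$ for every $t$. Dividing by $m\ge d/2$ proves (a).

(b) If $r=0$ or $\bar\delta>1/2$, set $\xi=0$. Otherwise define $\xi$ by
\[
\|r^+\|^2=(1-\nu)(1+\xi)\|r\|^2,
\]
and let $\psi=\la r,p\ra\la r,v\ra/\|r\|^2$. From \eqref{eq:rnorm} and the identity $(1-a)^{-2}=1+2a+a^2(3-2a)(1-a)^{-2}$ we get
\[
(1-\nu)\xi=\big[2\psi-2a\delta\phi\big]+\big[\nu-\delta\phi\big]
+\Big[\frac{2\psi a}{1-a}-\frac{\delta\phi\,a^2(3-2a)}{(1-a)^2}\Big].
\]
The quantities $\delta$ and $\phi$ are even in $\theta$ and lie in $[0,1]$. The first bracket is therefore odd in $\theta$, so it has mean zero, and its second moment is $O(1/d)$. The third bracket is at most $7(\psi^2+a^2)/(1-a)^2$ in absolute value, so \eqref{eq:rem} bounds it.

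At a backward step, the second bracket is $-\delta\phi$, and $\E_{t-1}\phi^2\le3/m^2$. At a forward step it is $\phi(\bar\delta-\delta)$, with $\phi$ known in advance. Here $\delta=\theta^\top A\theta$, where $A=I-T^\top T$ satisfies $0\preceq A\preceq I$ and $\tr A=\tr D$. Thus $\delta$ has mean $\bar\delta$ and variance at most $2\tr(A^2)/(m(m+2))\le2/m$.

Since $\nu\le1/2$ is known in advance, the sequence $\xi$ is small. On the event (a), we always have $\bar\delta\le1/2$. Now \eqref{eq:prod} shows by induction that $r_t\ne0$, and it gives (b).

(c) Let $\tau+1$ be the first step of the stage containing $t$. Put $\xi_t=\beta_tv_t/\|r_\tau\|$ if step $t$ is backward and $0<\|r_{t-1}\|^2\le2\|r_\tau\|^2$. Otherwise put $\xi_t=0$. In the first case, $\xi_t$ is the known vector $v_t$, of norm at most one, multiplied by $\psi/(1-a)$ with $\psi=\la r_{t-1},\theta_t\ra/\|r_\tau\|$. The sequence is therefore small. On the event (b), the condition on $\|r_{t-1}\|$ always holds, and \eqref{eq:small} gives (c).
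\end{proof}

So far we have not used the bound on the size of the lists in Definition~\ref{def:staged}. It enters through the next lemma, where $P_W$ denotes orthogonal projection onto $W$.

\begin{lemma}\label{lem:list}
Let $N\le d/2$. With probability at least $1-N2^L9^{4N}e^{-d/64}$, every stage $\{\tau+1,\dots,\tau'\}$ and every $w\in\R^N$ satisfy
\[
\Big\|P_{V_{\tau'}}\sum_{\substack{\tau<t\le\tau'\\t\ \mathrm{forward}}}w_tv_t\Big\|\le\frac12\|w\|.
\]
\end{lemma}

\begin{proof}
Fix $\tau<N$. Condition on all of $G_1,\dots,G_N$ and on $G'_1,\dots,G'_\tau$, and suppose that a stage opens at step $\tau+1$. Its list is now fixed. For each set in the list, let $W$ be the span of that set, of $x_1,\dots,x_\tau$, and of $G_1,\dots,G_N$. This gives at most $2^L$ fixed subspaces, each of dimension at most $3N$. By \eqref{eq:span}, one of them contains $V_{\tau'}$.

Reveal $G'_{\tau+1},G'_{\tau+2},\dots$ in order. They are independent of the conditioning, so at each later forward step, $\theta_t$ is still conditionally uniform on its sphere. A uniform unit vector in dimension $m$ satisfies $\E e^{\la\theta,u\ra}\le e^{\|u\|^2/(2m)}$. We have $\|T_{t-1}\|\le1$ and $m\ge d/2$. Hence, for fixed unit vectors $x\in\R^d$ and $w\in\R^N$, the sum
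\[
X=\sum_{t>\tau,\ t\ \mathrm{forward}}w_t\la v_t,x\ra
\]
satisfies $\E e^{\lambda X}\le e^{\lambda^2/d}$ for every real $\lambda$. It follows that $\Pr(X>1/4)\le e^{-d/64}$.

Take $1/4$-nets of the unit spheres of $W$ and $\R^N$, of sizes at most $9^{3N}$ and $9^N$. The norm of a bilinear form is at most twice its maximum over two such nets. Thus, except with probability $2^L9^{4N}e^{-d/64}$, the form $X(x,w)$ has norm at most $1/2$ on $W\times\R^N$ for every listed $W$. Restrict to vectors $w$ supported on the stage, and take a union bound over $\tau$.
\end{proof}

We now combine the three lemmas.

\begin{theorem}\label{th:linear}
There is an absolute constant $c_0>0$ with the following property. Let $1\le N\le c_0d$ and $1-\rho^2\le1/400$. For every staged procedure with at most $J$ stages, with probability at least $0.9$, every $z$ in the span of its forward query vectors satisfies
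\[
\|b-Mz\|^2\ge\frac{1-\rho^2}{2}\exp\big(-400(1-\rho^2)J\big).
\]
\end{theorem}

\begin{proof}
We have $2^Le^{-d/64}\le2e^{-d/120}$ and $d\ge1/c_0$. So for small $c_0$, the conclusions of Lemmas \ref{lem:noise} and \ref{lem:list} hold together with probability at least $0.9$. Assume that they do.

Fix a stage $\{\tau+1,\dots,\tau'\}$. The sums below run over its steps that are not idle. By \eqref{eq:r},
\[
\sum_t\beta_tp_t=r_\tau-r_{\tau'}+\sum_t\beta_tv_t .
\]
The vectors $p_t$ are orthonormal and lie in $V_{\tau'}$, while $r_{\tau'}\perp V_{\tau'}$. Project the identity onto $V_{\tau'}$. Apply Lemma~\ref{lem:list} to the forward steps and Lemma~\ref{lem:noise}(c) to the backward steps. With $\|\beta\|^2=\sum_t\beta_t^2$, this gives
\[
\|\beta\|\le\|r_\tau\|+\tfrac12\|\beta\|+\tfrac14\|r_\tau\|.
\]
Hence $\|\beta\|\le\frac52\|r_\tau\|$. Since $|1-a_t|\le2$,
\begin{equation}\label{eq:stage}
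\sum_t\la r_{t-1},p_t\ra^2\le25\|r_\tau\|^2 .
\end{equation}

Let $\Pi_t=\prod_{j=\tau+1}^t(1-\nu_j)$. Parts (a) and (b) of Lemma~\ref{lem:noise} give
\[
\Pi_{t-1}-\Pi_t=\Pi_{t-1}\nu_t\le8(1-\rho^2)\frac{\la r_{t-1},p_t\ra^2}{\|r_\tau\|^2}.
\]
Summing and using \eqref{eq:stage}, we obtain $\Pi_{\tau'}\ge1-200(1-\rho^2)\ge e^{-400(1-\rho^2)}$.

Multiply these bounds over the stages, and apply Lemma~\ref{lem:noise}(b) once to the whole run. The result is $\|r_N\|^2\ge\frac12e^{-400(1-\rho^2)J}$. Every forward query vector lies in $V_N$, so Lemma~\ref{lem:algebra}(a) completes the proof.
\end{proof}

\subsection{Variational inequalities}

We can now prove the main theorem of the paper.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\kappa\ge C$, $0<\eps\le1/2$ and
\[
d\ge C(N+1)\Big\lceil\frac{\ln\kappa}{\ln(1/\eps)}\Big\rceil .
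\]
Consider the problems satisfying Assumptions \ref{as:coco}--\ref{as:norm} in which all devices hold the same affine operator.
\begin{enumerate}
\item[(a)] Every $(N,B,Q)$-method with accuracy $\eps$ on the saddle point problems among them (Example~\ref{ex:saddle}) satisfies
\[
Q+\frac Bd\ge c\,\kappa\ln\frac1\eps .
\]
\item[(b)] Every $(N,B,Q)$-method with accuracy $\eps$ on the minimization problems among them (Example~\ref{ex:min}) satisfies
\[
Q+\frac Bd\ge c\sqrt\kappa\,\ln\frac1\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), put $\chi=\kappa$ and $d'=\lfloor d/2\rfloor$. In case (b), put $\chi=\sqrt\kappa$ and $d'=d$. We may assume $\chi\ge1600$. Use the system of Section~\ref{sec:linear} in dimension $d'$, with $\rho=(\chi-1)/(\chi+1)$. Then $1/\chi\le1-\rho^2\le4/\chi$.

\emph{Step 1: the problems.} For (a), let $A=\frac{\ell+\mu}2M=\frac{\ell+\mu}2I-\frac{\ell-\mu}2U$. Orthogonality of $U$ gives
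\[
\mu\|w\|^2\le\la Aw,w\ra\le\ell\|w\|^2,\qquad
\|Aw\|^2=(\ell+\mu)\la Aw,w\ra-\ell\mu\|w\|^2\le\ell\la Aw,w\ra .
\]
The same holds for $A^\top$. Introduce the orthogonal coordinates $z_\pm=(x\pm y)/\sqrt2$, and set $\varphi(x,y)=\la z_-,Az_+-b\ra$. In these coordinates, the operator $(\nabla_x\varphi,-\nabla_y\varphi)$ is
\[
F(z_+,z_-)=(Az_+-b,\ A^\top z_-).
\]
It is $\ell$-cocoercive and $\mu$-strongly monotone, and $\|F(0)\|=1$. If $d$ is odd, add one minimization variable $t$ and the term $\mu t^2/2$.

For (b), let $\lambda=\ell/(1+\rho)^2$, $\zeta=1/(\lambda(1+\rho))$ and $f(z)=\frac\lambda2\|Mz-\zeta b\|^2$. The Hessian has its spectrum in $[\mu,\ell]$, and
\[
F(z)=\nabla f(z)=\lambda\big((1+\rho^2)z-\zeta b-\rho Uz-\rho U^\top(z-\zeta b)\big).
\]
The singular values of $M$ lie in $[1-\rho,1+\rho]$. Hence $\|F(0)\|\le1$ and $\|F(z)\|\ge\chi^{-1}\|M(z/\zeta)-b\|$.

In both cases, give every device the operator $F$. An evaluation then requires one forward and one backward query, at vectors known to the server. At the end, append one forward query, at $\hat z_+$ in case (a) and at $\hat z$ in case (b). Some multiple $z$ of this last query vector satisfies
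\begin{equation}\label{eq:link}
\|F(\hat z)\|\ge\chi^{-1}\|Mz-b\|.
\end{equation}

\emph{Step 2: the stages.} Fix a seed for which the method succeeds with probability at least $1/2$ over $U$. The method is now a deterministic procedure with at most $2N+1$ queries. Let $L=\lceil d'/100\rceil$, and label each query by the pair
\[
\big(\text{number of earlier free exchanges},\ \lfloor\text{number of earlier bits}/L\rfloor\big).
\]
Define a stage to be a maximal run of queries with the same label. The label is determined by the earlier replies. Both of its entries are nondecreasing, so the number of stages is at most
\[
J=1+Q+300B/d .
\]

Between the first and last queries of a stage, the server receives fewer than $L$ bits and no free exchange takes place. When the stage opens, consider each string in $\{0,1\}^L$ as a possible continuation of the bits. Run the server on that string until it needs another bit, requests a free exchange, or stops. Record the query vectors it produces, starting with the opening one and keeping at most $2N+1$. These $2^L$ sets form a list as required by Definition~\ref{def:staged}.

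\emph{Step 3: the case $\eps\le\chi^{-4}$.} Suppose that $2N+1\le c_0d'$. With positive probability, the method succeeds and the conclusion of Theorem~\ref{th:linear} holds. By \eqref{eq:link},
\[
\eps^2\ge\frac1{2\chi^3}\,e^{-1600J/\chi}.
\]
Since $2\chi^3\eps\le1$, we get $J\ge\frac\chi{1600}\ln\frac1\eps$. The right side is at least $2$, so
\begin{equation}\label{eq:high}
Q+\frac{300B}{d}\ge\frac{\chi}{3200}\ln\frac1\eps .
\end{equation}

\emph{Step 4: general $\eps$.} We restart the given method to reach accuracy $\eps^k\le\chi^{-4}$, where $k=\lceil4\ln\chi/\ln(1/\eps)\rceil$. Start with $\bar z=0$ and $j=0$. If $\|F(\bar z)\|\le\eps^j$, then the operator
\[
z\mapsto\eps^{-j}F(\bar z+\eps^jz)
\]
belongs to the same class of problems. Run the method on it with a fresh seed. Evaluate $F$ at the resulting point $\bar z+\eps^j\hat z$, and let one device send a bit saying whether the residual is at most $\eps^{j+1}$. If it is, move $\bar z$ to that point and increase $j$ by one.

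Each attempt succeeds with conditional probability at least $1/2$. The expected number of attempts needed for $k$ successes is therefore at most $2k$. By Markov's inequality, $4k$ attempts suffice with probability at least $1/2$. We have built a $(4k(N+1),\,4k(B+1),\,4kQ)$-method with accuracy $\eps^k$.

For large $C$, the hypothesis on $d$ allows us to apply Step 3 to this method. After division by $4k$, \eqref{eq:high} becomes
\[
Q+\frac{300(B+1)}d\ge\frac\chi{12800}\ln\frac1\eps .
\]
For large $C$, the term $300/d$ is at most half of the right side. The theorem follows.
\end{proof}

It remains to account for the term $nd\log(1/\eps)$. Bounds of this type are known in related models \cite{TL,KA}, and we include a short proof for ours. It uses the following inequality of Bobkov and Chistyakov \cite{BC}. If $X_1,\dots,X_n$ are independent random vectors in $\R^d$ with bounded densities, and $\mathcal M(X)$ is the essential supremum of the density of $X$, then
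\begin{equation}\label{eq:bc}
\mathcal M(X_1+\dots+X_n)^{-2/d}\ge\frac1e\sum_i\mathcal M(X_i)^{-2/d}.
\end{equation}

\begin{lemma}\label{lem:mean}
Every $(N,B,0)$-method with accuracy $\eps$ under Assumptions \ref{as:coco}--\ref{as:norm} has $B\ge nd\log_2\frac1{44\eps}$.
\end{lemma}

\begin{proof}
Let $F_i(z)=\mu z-b_i$, where the $b_i$ are independent with law $\mathcal N(0,\sigma^2I)$ and $\sigma^2=n/(16d)$. By Markov's inequality, Assumption~\ref{as:norm} holds with probability at least $7/8$. Fix a seed for which the method succeeds with probability at least $7/16$.

There are at most $2^B$ transcripts. The inputs that produce a transcript $\pi$ form a product set, because each bit depends only on the earlier bits and on one device's input. Let the factors have probabilities $q_1,\dots,q_n>0$, and put $q_\pi=\prod_iq_i$. Given $\pi$, the $b_i$ are independent, with densities at most $(2\pi\sigma^2)^{-d/2}/q_i$. By \eqref{eq:bc} and the arithmetic--geometric mean inequality, their sum has density at most
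\[
\Big(\frac{e}{2\pi\sigma^2n}\Big)^{d/2}q_\pi^{-1/n}.
\]
Success requires this sum to lie in a fixed ball of radius $n\eps$, whose volume is at most $(2\pi e/d)^{d/2}(n\eps)^d$. Summing over transcripts and using H\"older's inequality gives
\[
\frac7{16}\le(4e\eps)^d\sum_\pi q_\pi^{1-1/n}\le(4e\eps)^d\,2^{B/n}.
\]
Therefore $B/n\ge d\log_2\frac1{4e\eps}-2\ge d\log_2\frac1{44\eps}$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $n\ge1$, $\kappa\ge1$ and $0<\eps\le1/100$. For a sufficiently large absolute constant $C$, suppose that
\[
C\kappa\ln\frac1\eps\le N\le\frac{d}{C\ln(2\kappa)} .
\]
Then the smallest $B$ for which some $(N,B,0)$-method has accuracy $\eps$ under Assumptions \ref{as:coco}--\ref{as:norm} is
\[
\Theta\Big(d\Big(n+\frac\ell\mu\Big)\log\frac1\eps\Big).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, combine Theorem~\ref{th:main}(a) with Lemma~\ref{lem:mean}. If $\kappa$ is below the constant in Theorem~\ref{th:main}, the lemma alone is enough.
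\end{proof}

\begin{remark}[The number of evaluations]\label{rem:dim}
Theorem~\ref{th:main} needs a restriction on $N$. After $d+1$ evaluations, a device knows its affine operator. If all operators are equal, it can then send $z^*$ to within distance $\eps/\ell$ in $O(d\log(\kappa/\eps))$ bits. For $\eps\le1/\kappa$, our restriction is therefore sharp up to a constant. We do not determine the complexity for nonlinear operators when $N>d$.
\end{remark}

\begin{remark}[Broadcast]
Suppose that the devices upload exact values, and that the server broadcasts $B$ bits from which the evaluation points and the answer are decoded. When the operators are equal, one device can simulate this server. Theorem~\ref{th:main}(a) then gives $B=\Omega(d\kappa\log(1/\eps))$. So the division by $n$ in \eqref{eq:marina} has no counterpart for the broadcast that each device receives.
\end{remark}

\begin{remark}[Oracle complexity]
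Taking $B=0$ and $Q=N$ covers every randomized algorithm with $N$ evaluations. For $\eps\le1/\kappa$ and large $\kappa$, Theorem~\ref{th:main}(b) gives $N+1\ge c\min\{d,\sqrt\kappa\ln(1/\eps)\}$ for quadratic minimization. The required dimension is thus linear in the number of evaluations, whereas it is quadratic in \cite{Shamir}.
\end{remark}

Dividing the bound of Corollary~\ref{cor:tight} by $nd$ gives \eqref{eq:marina}. This explains why MARINA \cite{MMB} and DIANA \cite{BGBL} have the same guarantee: in the regime of the corollary, no method without local steps can send fewer bits by more than a constant factor. Theorem~\ref{th:main} also describes what a method must do to send $o(d\kappa\log(1/\eps))$ bits in high dimension. It needs $\Omega(\kappa\log(1/\eps))$ local steps or uncompressed rounds, which is the order of local work used in \cite{ZCSL}.

\end{document}
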